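\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\hh}{\mathbf{h}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Irrelevant Coordinates Make Wasserstein GANs with Gradient Penalty Compute a Fractional Sobolev Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

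\begin{document}
\maketitle

\begin{abstract}
Milne and Nachman showed that the optimal value of a Wasserstein GAN with Gradient Penalty (WGAN-GP) is a congested transport cost, in which the law of the interpolated samples sets a speed limit. We ask what happens to this value when $k$ coordinates of independent noise are appended to both the real and the generated data. Such coordinates change neither the Wasserstein distance nor any $f$-divergence. For distinct bounded densities on a convex domain, one of them bounded below, we prove that the WGAN-GP value with penalty weight $\lambda$ is of order $1+\sqrt{k}/\lambda$, and that it converges to the Wasserstein 1 distance if and only if $\lambda/\sqrt{k}\to\infty$. For $\lambda=o(\sqrt{k})$, and in particular for fixed $\lambda$, we identify the limits of the rescaled value and of the noise-averaged critic. The segments joining real and generated points disappear from the limit. What remains is a squared negative Sobolev norm of the difference of the two distributions, whose \emph{order is decided by the irrelevant noise}. The order is $1/2$ for finitely supported noise, $3/4$ for uniform noise and $1$ for Gaussian noise, and every order between $1/2$ and $1$ occurs.
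\end{abstract}

\section{Introduction}
\label{sec:intro}
A Wasserstein GAN \cite{arjovsky} compares a generated distribution $\mu$ with a real distribution $\nu$ through
\[
W_1(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu)\;\Big|\; u \text{ is $1$-Lipschitz}\Big\}.
\]
The function $u$ is called the critic. Gulrajani et al.\ \cite{gulrajani} traded the Lipschitz constraint for a penalty. In its one-sided form, studied further in \cite{petzka}, their problem is
\begin{equation}
GP_\lambda(\mu,\nu)=\sup_u\ \int u\,d(\mu-\nu)-\frac{\lambda}{2}\int(|\nabla u|-1)_+^2\,d\sigma. \label{eq:GP}
\end{equation}
Here $\sigma$ is the law of $(1-t)X+tY$, where $X\sim\mu$, $Y\sim\nu$ and $t\sim U[0,1]$ are independent. Milne and Nachman \cite{mn} proved that, for bounded densities on a bounded convex domain, \eqref{eq:GP} equals the least cost of carrying $\mu$ to $\nu$ when traffic of intensity $i$ costs $\int (i+\frac{i^2}{2\lambda\sigma})\,dx$. The unusual feature of this congested transport problem is that the speed limit $\sigma$ is manufactured from the two distributions being transported.

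This feature suggests a simple test. Let $\rho$ be a probability distribution on $\RR$, and set
\[
\mu_k=\mu\otimes\rho^{\otimes k},\qquad \nu_k=\nu\otimes\rho^{\otimes k}.
\]
The new coordinates may be thought of as background pixels that the generator already reproduces perfectly. They are useless for telling real samples from generated ones, and no mass needs to move along them, so $W_1(\mu_k,\nu_k)=W_1(\mu,\nu)$. Interpolation, however, does not preserve $\rho$, and so they do alter the speed limit. \emph{What do WGAN-GP compute when there are many irrelevant coordinates?}

Our contributions, under the assumptions on $\mu$ and $\nu$ given in Section \ref{sec:background}, are the following.
\begin{enumerate}[i.]
\item For $\mu\ne\nu$ and every $\rho$ of finite, nonzero variance, $GP_\lambda(\mu_k,\nu_k)$ is of order $1+\sqrt{k}/\lambda$. It tends to $W_1(\mu,\nu)$ exactly when $\lambda/\sqrt{k}\to\infty$.
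\item For $\lambda=o(\sqrt{k})$, and for finitely supported $\rho$ as well as a broad class of densities, the value divided by $\sqrt{k}/\lambda$ converges. The limit is a spectral quadratic form in $\mu-\nu$, built from the weight $\mu+\nu$ rather than from $\sigma$.
\item Nearly optimal critics, rescaled in the same way and averaged over the noise, converge too.
\item For finitely supported noise the limit is an explicit multiple of a squared $H^{-1/2}$ norm. For the densities we give a variational formula for the spectral multiplier, and an explicit expression that is correct within a factor $\sqrt{2/e}\approx0.86$. It follows that all Sobolev orders in $[1/2,1]$ occur.
\end{enumerate}
Section \ref{sec:background} introduces the norms that appear in the limit. Section \ref{sec:main} states the theorems, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:proofs} gives the main steps of the proofs, which are completed in Appendix \ref{sec:appendix}. Section \ref{sec:discussion} discusses their meaning and their limitations.

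\section{Background on negative Sobolev norms}
\label{sec:background}
Throughout, $\Omega\subset\RR^d$ is open, bounded and convex, and $\mu=f\,dx$, $\nu=g\,dx$ are probability distributions on $\Omega$ with
\begin{equation}
f,g\in L^\infty(\Omega),\qquad \inf_\Omega f>0. \label{eq:assumption}
\end{equation}
These are the hypotheses of Theorem B of \cite{mn}, without the requirement that $g$ vanish near $\partial\Omega$. Since \eqref{eq:GP} is symmetric, the lower bound could equally be placed on $g$.

The weight $m=f+g$ is bounded above and below. Hence $L^2(\Omega,m)$ has an orthonormal basis $(\phi_j)_{j\ge0}\subset H^1(\Omega)$ of Neumann eigenfunctions,
\begin{equation}
\int_\Omega\nabla\phi_j\cdot\nabla u\;m\,dx=a_j\int_\Omega\phi_j u\;m\,dx\qquad\text{for all }u\in H^1(\Omega), \label{eq:eigen}
\end{equation}
with $\phi_0$ constant and $0=a_0<a_1\le a_2\le\dots$. Put $c_j=\int_\Omega\phi_j(f-g)\,dx$, so that $c_0=0$, and define
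\[
\|\mu-\nu\|_{-q}^2=\sum_{j\ge1}a_j^{-q}c_j^2,\qquad 0\le q\le1 .
\]
We call this the negative Sobolev norm of order $q$. The larger $q$ is, the less it reacts to rapid oscillations of $f-g$.

Both ends of this scale have been used as GAN objectives; see \cite{mroueh}. Up to normalization they are the squares of the Fisher and Sobolev discrepancies:
\[
\|\mu-\nu\|_{0}^2=\int_\Omega\frac{(f-g)^2}{f+g}\,dx\le2,\qquad
\|\mu-\nu\|_{-1}^2=\sup_u\ 2\int_\Omega u(f-g)\,dx-\int_\Omega|\nabla u|^2m\,dx .
\]
Intermediate orders arise when a gradient energy is placed on a space with additional variables \cite{cs,st}. For instance, $\|\mu-\nu\|^2_{-1/2}$ is the supremum of
\[
2\int_\Omega u(0,x)(f-g)\,dx-\int_0^\infty\!\!\int_\Omega|\nabla_{s,x}u|^2m\,dx\,ds
\]
over functions on the half-cylinder $[0,\infty)\times\Omega$. In our problem the noise will supply the additional variables.

\section{Main results}
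\label{sec:main}
\subsection{Definition of the optimization problems}
We take the supremum in \eqref{eq:GP} over $C_b^1$, the bounded $C^1$ functions with bounded gradient. For bounded densities on a bounded convex domain this gives the same value as the space $H^1$ used in \cite{mn}, by density. Thus for uniform noise $GP_\lambda(\mu_k,\nu_k)$ is exactly the congested transport cost of \cite{mn}.

The noise law $\rho$ always has variance $\eta^2\in(0,\infty)$. Translating $\rho$ does not affect the value, so we take its mean to be zero. Points of $\RR^{d}\times\RR^k$ are written $(x,z)$, and $\sigma_k$ is the interpolation measure of the pair $(\mu_k,\nu_k)$. For $U\in C_b^1(\RR^{d+k})$ set
\[
\bar U(x)=\int U(x,z)\,d\rho^{\otimes k}(z),\qquad P_k(U)=\sqrt{k}\int(|\nabla U|-1)_+^2\,d\sigma_k .
\]
Then $GP_\lambda(\mu_k,\nu_k)$ is the supremum of
\[
J_{k,\lambda}(U)=\int_\Omega\bar U(f-g)\,dx-\frac{\lambda}{2\sqrt k}P_k(U).
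\]
Adding a constant to $U$ changes nothing. We call $U$ \emph{normalized} if $\int_\Omega\bar Um\,dx=0$.

The limit will involve a multiplier $F_\rho:(0,\infty)\to(0,\infty)$, which we define for two classes of noise. If $\rho$ is \emph{finitely supported}, we set
\begin{equation}
F_\rho(a)=\sqrt2\,\eta\,a^{-1/2}. \label{eq:Ffinite}
\end{equation}

We call $\rho$ \emph{regular} if it has a density $\rho(z)$ that is positive and continuous on an open interval $I$ and zero elsewhere, and if $H^1(\rho)$ embeds compactly in $L^2(\rho)$. Here $H^1(\rho)$ consists of the locally absolutely continuous $h$ on $I$ with $h,h'\in L^2(\rho)$. Gaussian and uniform laws are regular. For regular $\rho$ there is an orthonormal basis $1,e_1,e_2,\dots$ of $L^2(\rho)$, contained in $H^1(\rho)$, with
\begin{equation}
\int e_j'h'\,d\rho=\alpha_j\int e_jh\,d\rho\quad\text{for all }h\in H^1(\rho),\qquad 0<\alpha_1\le\alpha_2\le\dots\to\infty. \label{eq:noiseeigen}
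\end{equation}
Write
\[
\theta(h)=-\int zh'(z)\,d\rho(z),\qquad\theta_j=\theta(e_j),\qquad\theta^{(n)}=(\theta_1,\dots,\theta_n).
\]
For smooth $h$, the number $\theta(h)$ is the initial rate at which the mean of $h$ changes when one sample from $\rho$ is moved towards another. With $G$ a standard Gaussian vector in $\RR^n$, define
\begin{equation}
\frac1{F_\rho(a)}=\inf\int_0^\infty\EE\Big[\Big(a\psi^2+\sum_{j=1}^n\alpha_j(\partial_j\psi)^2\Big)(G+s\theta^{(n)})\Big]ds. \label{eq:Fregular}
\end{equation}
The infimum is over all $n$ with $\theta^{(n)}\ne0$ and all Schwartz functions $\psi$ on $\RR^n$ with $\EE\psi(G)=1$. We will compare $F_\rho$ with the value of a one-dimensional problem,
\begin{equation}
K_\rho(a)=\sum_{j\ge1}\frac{\theta_j^2}{a+\alpha_j}=\sup_{h\in H^1(\rho)\text{ nonconstant}}\ \frac{\theta(h)^2}{a\Var_\rho(h)+\int (h')^2d\rho}. \label{eq:K}
\end{equation}
The second equality follows by expanding $h$ in the basis $(e_j)$.

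\subsection{Statement of the main results}
The first theorem gives the size of the effect for every noise law.

\begin{theorem}
\label{thm:A}
Assume \eqref{eq:assumption} and $\mu\ne\nu$, and let $\rho$ have finite, nonzero variance.
\begin{enumerate}
\item There are $c,C>0$ such that, for all $k\ge1$ and $\lambda>0$,
\[
W_1(\mu,\nu)+c\,\frac{\sqrt k}{\lambda}\ \le\ GP_\lambda(\mu_k,\nu_k)\ \le\ C\Big(1+\frac{\sqrt k}{\lambda}\Big).
\]
\item $GP_{\lambda_k}(\mu_k,\nu_k)\to W_1(\mu,\nu)$ if and only if $\lambda_k/\sqrt k\to\infty$.
\end{enumerate}
\end{theorem}

The second theorem says what is computed below this threshold.

\begin{theorem}
\label{thm:B}
Assume \eqref{eq:assumption}, let $\rho$ be finitely supported or regular, and let $\lambda_k>0$ satisfy $\lambda_k/\sqrt k\to0$.
\begin{enumerate}
\item The rescaled values converge:
\[
\lim_{k\to\infty}\frac{2\lambda_k}{\sqrt k}\,GP_{\lambda_k}(\mu_k,\nu_k)=\cL_\rho(\mu,\nu):=\sum_{j\ge1}F_\rho(a_j)\,c_j^2 .
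\]
\item If $U_k$ are normalized critics with $J_{k,\lambda_k}(U_k)\ge GP_{\lambda_k}(\mu_k,\nu_k)-o(\sqrt k/\lambda_k)$, then
\[
\frac{\lambda_k}{\sqrt k}\,\bar U_k\longrightarrow\sum_{j\ge1}F_\rho(a_j)\,c_j\,\phi_j\qquad\text{in }L^2(\Omega).
\]
\item For regular $\rho$ and all $a>0$,
\begin{equation}
\max\Big\{\sqrt{2/e},\ e^{-a/\alpha_1}\Big\}\sqrt{\frac{K_\rho(a)}a}\ \le\ F_\rho(a)\ \le\ \sqrt{\frac{K_\rho(a)}a}\ \le\ \frac{\eta}{\sqrt a}. \label{eq:Fbounds}
\end{equation}
\end{enumerate}
\end{theorem}

In the next statement, $\asymp$ denotes equality up to positive factors that depend only on $\rho$ and on a lower bound for $a_1$.

\begin{corollary}
\label{cor:orders}
The limit in Theorem \ref{thm:B} satisfies
\begin{align*}
\cL_\rho(\mu,\nu)&=\sqrt2\,\eta\,\|\mu-\nu\|^2_{-1/2}&&\text{if $\rho$ is finitely supported,}\\
\cL_\rho(\mu,\nu)&\asymp\|\mu-\nu\|^2_{-3/4}&&\text{if $\rho$ is uniform,}\\
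\cL_\rho(\mu,\nu)&\asymp\|\mu-\nu\|^2_{-1}&&\text{if $\rho$ is Gaussian,}\\
\cL_\rho(\mu,\nu)&\asymp\|\mu-\nu\|^2_{-(3+\beta)/4}&&\text{if $\rho(z)\propto(1-z^2)^\beta$ on $(-1,1)$, with $-1<\beta<1$.}
\end{align*}
Moreover, if $\rho$ is regular and $\rho_\epsilon$ is its image under $z\mapsto\epsilon z$, then $\epsilon^{-1}\cL_{\rho_\epsilon}(\mu,\nu)\to\eta\|\mu-\nu\|^2_{-1/2}$ as $\epsilon\downarrow0$.
\end{corollary}

\section{Related Work}
\label{sec:related}
The closest work is \cite{mn}, which treats a fixed pair of distributions. It also proves that $GP_\lambda-W_1\ge W_1^2/(2\lambda\|\sigma\|_\infty\mathrm{Vol}(\Omega))$. The right side is at most $W_1^2/(2\lambda)$, so this bound cannot detect any growth with $k$. Experiments showing that WGAN-GP estimate $W_1$ poorly on high-dimensional data appear in \cite{korotin,stanczuk}. Those experiments involve finite samples or imperfect critics. The discrepancy in Theorem \ref{thm:A} is present with exact expectations and optimal critics.

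Adler and Lunz \cite[Section 3.2]{adler} proposed the heuristic rule $\lambda\approx\EE\|Y\|$, which is of order $\sqrt k$ in our setting. They obtained it from a generator that outputs zero and a critic proportional to the norm. In that example $W_1$ is itself of order $\sqrt k$. Theorem \ref{thm:A} shows that $\sqrt k$ is the exact threshold even when $W_1$ stays fixed and the generator is right in all but $d$ coordinates. The Sobolev norms in \cite{adler} measure distances between individual images, and are unrelated to ours. Mroueh et al.\ \cite{mroueh} introduced critics with a constrained weighted Dirichlet energy, taking either $(\mu+\nu)/2$ or $\sigma$ as the weight. Theorem \ref{thm:B} shows that, in the presence of many noise coordinates, sampling from the second weight produces the first, though generally with a different order of smoothness. We know of no earlier result that identifies a high-dimensional limit of \eqref{eq:GP} of this kind.

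One ingredient of our argument is known in the study of diffusion and flow matching models. In high dimension, the noise level or interpolation time can be estimated from a single sample. See Sun et al.\ \cite{sun}, and especially Helbling et al.\ \cite{helbling}, who read the time from the variance in a residual noise subspace. A WGAN-GP critic must also pay for the \emph{gradient} of any estimator it uses. The order of the limiting norm comes from the competition between the variance of the estimator and its gradient, which is visible in \eqref{eq:K}.

Three further ideas are borrowed. The passage from additional variables to fractional operators is the extension method of \cite{cs,st}. The Gaussian shift in \eqref{eq:Fregular} is modelled on Le Cam's local asymptotic normality \cite[Chapter 7]{vdv}. That theory does not apply directly, since the uniform scale family, for example, is not locally asymptotically normal. Finally, the factor $\sqrt2$ that separates discrete noise from faint continuous noise in Corollary \ref{cor:orders} reflects the dichotomy between discrete and absolutely continuous laws in small-noise estimation, studied by Wu and Verd\'u \cite{wv}.

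\section{Proof of the main theorems}
\label{sec:proofs}
The critic can use the noise coordinates to switch itself off at every interpolated point whose time is further than about $k^{-1/2}$ from $0$ and $1$. We therefore rescale time, and in all that follows
\[
t=s/\sqrt k .
\]
Let $X\sim\mu$, $Y\sim\nu$ and $\xi,\tilde\xi\sim\rho^{\otimes k}$ be independent, and put $\xi^t=(1-t)\xi+t\tilde\xi$. For a function $h$ on $\RR$ write
\[
S_kh(z)=k^{-1/2}\sum_{i=1}^kh(z_i).
\]
Constants $c,C$ may change from line to line and never depend on $k$ or $\lambda$.

\subsection{Properties of $\sigma_k$}
\label{sec:sigma}
For $0\le t\le1/2$, let $m_t$ be the sum of the densities of $(1-t)X+tY$ and $(1-t)Y+tX$. Since $\xi^t$ and $\xi^{1-t}$ have the same law, the two halves of each segment can be folded together:
\begin{equation}
\sqrt k\int\Phi\,d\sigma_k=\int_0^{\sqrt k/2}\EE\int_\Omega\Phi(x,\xi^t)\,m_t(x)\,dx\,ds. \label{eq:fold}
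\end{equation}
For $R\le\sqrt k/2$ define
\[
D_{k,R}(U)=\int_0^R\EE\int_\Omega|\nabla U(x,\xi^t)|^2m_t(x)\,dx\,ds .
\]
The measure in this integral has mass $2R$. So \eqref{eq:fold} and the triangle inequality give
\begin{equation}
D_{k,R}(U)^{1/2}\le P_k(U)^{1/2}+\sqrt{2R},\qquad P_k(U)\le D_{k,\sqrt k/2}(U). \label{eq:DP}
\end{equation}

The first lemma says that, on the new time scale, the informative coordinates hardly move while the noise coordinates act as a clock.

\begin{lemma}
\label{lem:clock}
\leavevmode
\begin{enumerate}
\item The functions $m_t$ are uniformly bounded, and $m_t\to m$ in $L^1$ as $t\to0$. On each compact subset of $\Omega$, $m_t\ge\inf f$ for all small $t$.
\item Let $\omega(z)=\sqrt{1+z^2}-\EE\sqrt{1+\xi_1^2}$. Then $\Var S_k\omega(\xi^t)\le\eta^2$, and there is $c_0>0$ such that
\begin{equation}
\PP\big(|S_k\omega(\xi^t)|\le c_0s\big)\le C/s^2\qquad\text{for all $k$ and }0<s\le\sqrt k/2. \label{eq:clock}
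\end{equation}
\end{enumerate}
\end{lemma}

The second lemma shows that the critic cannot switch off any faster than this.

\begin{lemma}
\label{lem:trace}
For a normalized $U\in C_b^1(\RR^{d+k})$, define $\tilde U(s,x)=\EE\,U((1-t)x+tY,\xi^t)$ on $Q=(0,\frac12)\times\Omega$. Then $\tilde U(0,\cdot)=\bar U$, and
\[
\|\bar U\|^2_{L^2(\Omega)}+\|\tilde U\|_{H^1(Q)}^2\le CD_{k,1/2}(U),\qquad\int_Q(|\nabla_x\tilde U|-1)_+^2\,dx\,ds\le CP_k(U).
\]
If $U_k$ are normalized and $D_{k,1/2}(U_k)$ is bounded, then $(\bar U_k)$ is precompact in $L^2(\Omega)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:sigma}. We fix, once and for all, $\chi\in C_c^\infty(\RR)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2\eta,2\eta]$.

\subsection{Proof of Theorem \ref{thm:A}}
Since $\mu\neq\nu$, we can choose $\phi\in C_b^1(\RR^d)$ with $\int\phi(f-g)\,dx=1$. Let $V(x,z)=\phi(x)\chi(S_k\omega(z))$. Chebyshev's inequality gives $\int\bar V(f-g)\,dx\ge3/4$. Because $|\nabla S_k\omega|\le1$, the gradient of $V$ is bounded independently of $k$, and it vanishes unless $|S_k\omega|\le C$. By \eqref{eq:clock},
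\[
D_{k,\sqrt k/2}(V)\le C\int_0^\infty\frac{ds}{1+s^2}=:C_0 .
\]
If $u\in C_b^1(\RR^d)$ is $1$-Lipschitz and $\tau>0$, then $(|\nabla(u+\tau V)|-1)_+\le\tau|\nabla V|$. Hence
\[
J_{k,\lambda}(u+\tau V)\ge\int_\Omega u(f-g)\,dx+\frac34\tau-\frac{\lambda C_0}{2\sqrt k}\tau^2 .
\]
Optimizing over $u$ and $\tau$ gives the lower bound in statement 1. For the upper bound, Lemma \ref{lem:trace} and \eqref{eq:DP} show that every $U$ satisfies
\begin{equation}
J_{k,\lambda}(U)\le C\big(1+P_k(U)^{1/2}\big)-\frac\lambda{2\sqrt k}P_k(U), \label{eq:Jupper}
\end{equation}
and the right side is at most $C(1+\sqrt k/\lambda)$.

In statement 2, necessity follows from the lower bound. Suppose that $\lambda_k/\sqrt k\to\infty$, and take normalized $U_k$ with $J_{k,\lambda_k}(U_k)$ nonnegative and within $1/k$ of the supremum. By \eqref{eq:Jupper}, $P_k(U_k)\to0$. By Lemma \ref{lem:trace} and \eqref{eq:DP}, every subsequence has a further subsequence along which $\tilde U_k$ converges weakly in $H^1(Q)$. The limit $\tilde U$ satisfies $|\nabla_x\tilde U|\le1$ a.e., by weak lower semicontinuity. As $\Omega$ is convex, $\tilde U(s,\cdot)$ is $1$-Lipschitz for almost every $s$. The trace $\tilde U(0,\cdot)$ is an $L^2$ limit of such slices, so it is $1$-Lipschitz as well. Along the subsequence,
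\[
GP_{\lambda_k}(\mu_k,\nu_k)\le\frac1k+\int_\Omega\bar U_k(f-g)\,dx\longrightarrow\int_\Omega\tilde U(0,x)(f-g)\,dx\le W_1(\mu,\nu).
\]
Together with the lower bound, this proves statement 2. \qed

\subsection{Proof of Theorem \ref{thm:B}}
\label{sec:proofB}
If $m_t$ is replaced by $m$, a critic of the form $\sum_j\phi_j(x)v_j(z)$ has energy $D_{k,R}=\sum_j\cE^{a_j}_{k,R}(v_j)$, where
\[
\cE^a_{k,R}(v)=\int_0^R\EE\big[a\,v(\xi^t)^2+|\nabla v(\xi^t)|^2\big]ds,\qquad v\in C_b^1(\RR^k).
\]
This functional involves only the noise. The core of the proof is that its least value, subject to $\EE v(\xi)=1$, tends to $1/F_\rho(a)$.

\begin{proposition}
\label{prop:noise}
Let $\rho$ be finitely supported or regular, and let $a>0$.
\begin{enumerate}
\item Suppose that, along some sequence $k\to\infty$, we have $R_k\to\infty$, $R_k\le\sqrt k/2$ and $\EE v_k(\xi)\to\ell$. Then $\liminf\cE^a_{k,R_k}(v_k)\ge\ell^2/F_\rho(a)$.
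\item For each $\epsilon>0$ there are $v_k\in C_b^1(\RR^k)$ with $\EE v_k(\xi)\to1$ and $\limsup\cE^a_{k,\sqrt k/2}(v_k)\le(1+\epsilon)/F_\rho(a)$, such that for all large $k$,
\begin{equation}
\EE\big[v_k(\xi^t)^2+|\nabla v_k(\xi^t)|^2\big]\le\frac C{1+s^2},\qquad 0\le s\le\sqrt k/2. \label{eq:dom}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
For finitely supported noise, the distance to the support of $\rho^{\otimes k}$ is a $1$-Lipschitz function that reveals $s$ asymptotically without error. The problem reduces to one on the half-line.

For regular noise, the statistics $S_ke_j(\xi^t)$ behave like $G_j+s\theta_j$, and functions of finitely many of them give statement 2. Statement 1 says that nothing else does better. We pass to a weak limit, which is a function of $s$ and of infinitely many Gaussian variables. After projection on the first $n$ variables it still depends explicitly on $s$, which \eqref{eq:Fregular} does not allow. We remove this dependence by averaging over the posterior law of $s$, given the first $n$ variables and suitably blurred copies of later ones. With the right amount of blurring, the cost of this operation vanishes as $n\to\infty$. The full proof is in Appendix \ref{app:noise}.
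\end{proof}

Statements 1 and 2 of Theorem \ref{thm:B} follow by applying Proposition \ref{prop:noise} to each mode $\phi_j$. The threshold $1$ in the penalty is negligible because the critic has size $\sqrt k/\lambda_k\to\infty$, and Lemma \ref{lem:trace} controls the high modes. This is done in Appendix \ref{app:B}. Statement 3 and Corollary \ref{cor:orders} concern only the functions $F_\rho$ and $K_\rho$, and are proved in Appendix \ref{app:F}.

\section{Discussion and Conclusion}
\label{sec:discussion}
\subsection{Discussion}
The upper bound in the proof of Theorem \ref{thm:B} uses the penalty only where $\min(t,1-t)\le R_k/\sqrt k$, with $R_k\to\infty$ as slowly as we please. Deleting the penalty on the rest of each segment would not change the limit. In this sense the effective penalty weight is $\lambda/\sqrt k$. Accordingly, statement 2 of Theorem \ref{thm:B} forces nearly optimal critics to have Lipschitz constant at least $c\sqrt k/\lambda_k$ when $\mu\ne\nu$.

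The effect is due entirely to interpolating between two \emph{independent} noise vectors. If the penalty were sampled from $\sigma\otimes\rho^{\otimes k}$, then replacing $U$ by $\bar U$ and applying Jensen's inequality would show that the value is $GP_\lambda(\mu,\nu)$ for every $k$. When the noise coordinates are known, the effect can therefore be removed by using the same noise at both ends of each segment.

Some hypothesis like $\inf f>0$ is needed for the rate $\sqrt k$. Suppose that the supports of $\mu$ and $\nu$ are a positive distance apart, and let $\phi$ equal $1$ near the first and $0$ near the second. For small fixed $\epsilon$, the critic $V=\phi(x)\chi(S_k\omega(z)/(\epsilon\sqrt k))$ has $\int|\nabla V|^2d\sigma_k\le C/k$ by \eqref{eq:clock}. Testing with multiples of $V$ shows that the value is then at least $ck/\lambda$ for large $k$.

We have not identified the limit when $\lambda/\sqrt k$ tends to a positive constant. Nor have we proved that the rescaled value converges for noise that is neither finitely supported nor regular. Our results concern exact product structure and unrestricted critics. They do not say how closely a trained network approaches such critics.

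\subsection{Conclusion}
The congested transport cost computed by WGAN-GP depends on coordinates that carry no information. With $k$ of them, the Wasserstein distance is recovered only if $\lambda\gg\sqrt k$. When $\lambda\ll\sqrt k$, the value is asymptotically $\sqrt k/(2\lambda)$ times a squared Sobolev-type norm of $\mu-\nu$ with weight $\mu+\nu$. The order of this norm can be anything from $1/2$ to $1$, depending on the law of the noise.

\begin{thebibliography}{99}
\bibitem{adler} J. Adler and S. Lunz. Banach Wasserstein GAN. \emph{NeurIPS}, 2018. arXiv:1806.06621.
\bibitem{arjovsky} M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22:366--389, 1976.
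\bibitem{cs} L. Caffarelli and L. Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations} 32:1245--1260, 2007.
\bibitem{gulrajani} I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin and A. Courville. Improved training of Wasserstein GANs. \emph{NeurIPS}, 2017. arXiv:1704.00028.
\bibitem{helbling} A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau and P. Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.
\bibitem{korotin} A. Korotin, A. Kolesov and E. Burnaev. Kantorovich strikes back! Wasserstein GANs are not optimal transport? arXiv:2206.07767, 2022.
\bibitem{mn} T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. \emph{COLT}, PMLR 178, 2022. arXiv:2109.00528.
\bibitem{mroueh} Y. Mroueh, C.-L. Li, T. Sercu, A. Raj and Y. Cheng. Sobolev GAN. \emph{ICLR}, 2018. arXiv:1711.04894.
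\bibitem{petzka} H. Petzka, A. Fischer and D. Lukovnikov. On the regularization of Wasserstein GANs. \emph{ICLR}, 2018. arXiv:1709.08894.
\bibitem{stanczuk} J. Stanczuk, C. Etmann, L. M. Kreusser and C.-B. Sch\"onlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.
\bibitem{st} P. R. Stinga and J. L. Torrea. Extension problem and Harnack's inequality for some fractional operators. \emph{Comm. Partial Differential Equations} 35:2092--2122, 2010.
\bibitem{sun} Q. Sun, Z. Jiang, H. Zhao and K. He. Is noise conditioning necessary for denoising generative models? arXiv:2502.13129, 2025.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{wv} Y. Wu and S. Verd\'u. MMSE dimension. \emph{IEEE Trans. Inform. Theory} 57:4857--4879, 2011.
\end{thebibliography}

\appendix
\section{Proofs}
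\label{sec:appendix}

\subsection{Proofs of results from Section \ref{sec:sigma}}
\label{app:sigma}
\begin{proof}[Proof of Lemma \ref{lem:clock}]
Extend $f$ and $g$ by zero. The density of $(1-t)X+tY$ at $x$ is $(1-t)^{-d}\,\EE f\big(\frac{x-tY}{1-t}\big)$, and there is a similar formula for $(1-t)Y+tX$. These give the upper bound on $m_t$ and the lower bound on compact sets. Convergence in $L^1$ follows from the continuity of translations and dilations in $L^1(\RR^d)$.

Since $\omega$ is $1$-Lipschitz, $\Var S_k\omega(\xi^t)=\Var\omega(\xi_1^t)\le\Var\xi_1^t\le\eta^2$. The function $t\mapsto\EE\omega(\xi_1^t)$ is convex and vanishes at $0$. It is negative at $1/2$, because $\omega$ is strictly convex and $\PP(\xi_1\ne\tilde\xi_1)>0$. It is therefore at most $-2c_0t$ on $[0,1/2]$, for some $c_0>0$. Thus $\EE S_k\omega(\xi^t)\le-2c_0s$, and Chebyshev's inequality gives \eqref{eq:clock}.
\end{proof}

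\begin{proof}[Proof of Lemma \ref{lem:trace}]
With $\nabla U$ evaluated at $((1-t)x+tY,\xi^t)$, differentiation gives $|\nabla_x\tilde U|\le\EE|\nabla U|$ and
\[
|\partial_s\tilde U|^2=\frac1k\big|\EE[\nabla U\cdot(Y-x,\tilde\xi-\xi)]\big|^2\le\frac{\diam(\Omega)^2+2k\eta^2}{k}\,\EE|\nabla U|^2 .
\]
By Jensen's inequality,
\[
|\nabla_{s,x}\tilde U|^2\le C\,\EE|\nabla U|^2,\qquad(|\nabla_x\tilde U|-1)_+^2\le\EE(|\nabla U|-1)_+^2 .
\]
Multiply by $f(x)\ge\inf f$ and integrate over $Q$. The density of $(1-t)X+tY$ is at most $m_t$, so we obtain $\|\nabla_{s,x}\tilde U\|_{L^2(Q)}^2\le CD_{k,1/2}(U)$, and also the second inequality of the lemma. The domain $Q$ is bounded and convex. Hence the trace map $H^1(Q)\to L^2(\{0\}\times\Omega)$ is compact, and the Poincar\'e inequality holds for functions with $\int\tilde U(0,x)m\,dx=0$. The remaining assertions follow.
\end{proof}

\subsection{Proofs of the bounds on $F_\rho$ and of Corollary \ref{cor:orders}}
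\label{app:F}
In this subsection $\rho$ is regular. Let $\cT$ be the space of smooth $h$ on $\RR$ with $\int h\,d\rho=0$ and $h'\in C_c^\infty(I)$. The derivatives of such functions are dense in $L^2(\rho)$. This has two consequences. First, by the Poincar\'e inequality $\alpha_1\Var_\rho h\le\int(h')^2d\rho$, the space $\cT$ is dense among the mean zero functions of $H^1(\rho)$. Second, since the expansion of $h\in H^1(\rho)$ in eigenfunctions converges in $H^1(\rho)$, the orthonormal system $b_j=e_j'/\sqrt{\alpha_j}$ is complete in $L^2(\rho)$. Therefore
\begin{equation}
-z=\sum_{j\ge1}\frac{\theta_j}{\sqrt{\alpha_j}}\,b_j(z)\quad\text{in }L^2(\rho),\qquad\sum_{j\ge1}\frac{\theta_j^2}{\alpha_j}=\eta^2. \label{eq:parseval}
\end{equation}
In particular $\theta^{(n)}\ne0$ for large $n$, and $K_\rho(a)\le K_\rho(0)=\eta^2$.

We will need to use rougher functions in \eqref{eq:Fregular}, and blurred observations.

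\begin{lemma}
\label{lem:admissible}
Let $\theta^{(N)}\ne0$, let $r_1,\dots,r_N\ge1$, and put $Z_s=s\theta^{(N)}+(\sqrt{r_j}\,G_j)_{j\le N}$. Suppose that $\psi\in H^1_{\rm loc}(\RR^N)$ and
\[
\cG(\psi):=\int_0^\infty\EE\Big[\Big(a\psi^2+\sum_{j\le N}\alpha_j(\partial_j\psi)^2\Big)(Z_s)\Big]ds<\infty .
\]
Then $s\mapsto\EE\psi(Z_s)$ agrees a.e.\ with a continuous function $y_\psi$ on $[0,\infty)$ satisfying
\[
\|y_\psi\|^2_{H^1(0,\infty)}\le(a^{-1}+\eta^2)\,\cG(\psi),\qquad y_\psi(0)^2/F_\rho(a)\le\cG(\psi).
\]
\end{lemma}
\begin{proof}
Suppose first that $\psi\in C_c^\infty(\RR^N)$. Then $y_\psi'=\sum_j\theta_j\EE\partial_j\psi(Z_s)$, and the first inequality follows from Cauchy--Schwarz and \eqref{eq:parseval}. The convolution $\psi_1$ of $\psi$ with the Gaussian law $N(0,\diag(r_j-1))$ is a Schwartz function with $\EE\psi_1(G)=y_\psi(0)$. By Jensen's inequality its energy in \eqref{eq:Fregular} is at most $\cG(\psi)$. This gives the second inequality.

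The measure $\int_0^\infty\mathrm{law}(Z_s)\,ds$ has a positive continuous density on $\RR^N$. So a general $\psi$ can be approximated in the norm $\cG^{1/2}$ by functions in $C_c^\infty$, by cutting off and then mollifying. The corresponding functions $y$ converge in $H^1(0,\infty)$, and hence at $0$.
\end{proof}

\begin{proof}[Proof of statement 3 of Theorem \ref{thm:B}]
Let $\psi$ be admissible in \eqref{eq:Fregular}. Put $y(s)=\EE\psi$ and $y_j(s)=\EE\partial_j\psi=\EE[G_j\psi]$, where $\psi$ is evaluated at $G+s\theta^{(n)}$. Bessel's inequality gives $\EE\psi^2\ge y^2+\sum_jy_j^2$, and clearly $\EE(\partial_j\psi)^2\ge y_j^2$. Since $y'=\sum_j\theta_jy_j$, we have $(y')^2\le K_\rho(a)\sum_j(a+\alpha_j)y_j^2$. As $y(0)=1$ and $y(\infty)=0$, the energy of $\psi$ is at least
\[
\int_0^\infty\Big(ay^2+\frac{(y')^2}{K_\rho(a)}\Big)ds\ge\sqrt{\frac a{K_\rho(a)}}\int_0^\infty|(y^2)'|\,ds\ge\sqrt{\frac a{K_\rho(a)}} .
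\]
This proves the upper bounds in \eqref{eq:Fbounds}.

For the lower bound, fix $n$ with $\theta^{(n)}\ne0$ and let $p_j=\theta_j/(a+\alpha_j)$ for $j\le n$. Set
\[
K_n=p\cdot\theta^{(n)}=a|p|^2+\sum_j\alpha_jp_j^2 .
\]
Apply Lemma \ref{lem:admissible} with $r_j=1$ to $\psi(\zeta)=e^{-\tau p\cdot\zeta}$, where $\tau>0$. Gaussian integration gives $y_\psi(0)=e^{\tau^2|p|^2/2}$ and $\cG(\psi)=(a+\tau^2\sum_j\alpha_jp_j^2)\,e^{2\tau^2|p|^2}/(2\tau K_n)$. Hence
\[
F_\rho(a)\ge\frac{2\tau K_n}{a}\cdot\frac{e^{-\tau^2|p|^2}}{1+\tau^2a^{-1}\sum_j\alpha_jp_j^2}\ge\frac{2\tau K_n}{a}\,e^{-\tau^2K_n/a}.
\]
For $\tau^2=a/(2K_n)$ the last expression is $\sqrt{2/e}\,\sqrt{K_n/a}$. For $\tau^2=a/K_n$ the middle expression is at least $e^{-a/\alpha_1}\sqrt{K_n/a}$, because $\alpha_1|p|^2\le\sum_j\alpha_jp_j^2\le K_n$. Finally, $K_n\to K_\rho(a)$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:orders}]
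The finitely supported case is \eqref{eq:Ffinite}. In the other cases $K_\rho$ is positive and continuous, so by \eqref{eq:Fbounds} it suffices to find its order as $a\to\infty$.

For Gaussian $\rho$ the $e_j$ are Hermite polynomials and $\alpha_j=j/\eta^2$. We have $e_2=(z^2/\eta^2-1)/\sqrt2$, so $\theta_2^2=2$. All other $\theta_j$ vanish by \eqref{eq:parseval}. Thus
\[
K_\rho(a)=\frac2{a+2\eta^{-2}},\qquad F_\rho(a)\asymp a^{-1}.
\]

For $\rho$ uniform on $(-L,L)$ we have $e_j=\sqrt2\cos(j\pi(z+L)/2L)$ and $\alpha_j=(j\pi/2L)^2$. Integration by parts gives $\theta_j=-(e_j(L)+e_j(-L))/2$, which is $-\sqrt2$ for even $j$ and $0$ for odd $j$. Thus
\[
K_\rho(a)=\sum_{n\ge1}\frac2{a+n^2\pi^2/L^2}=\frac{L\sqrt a\coth(L\sqrt a)-1}{a},\qquad F_\rho(a)\asymp a^{-3/4}.
\]

Now let $\rho(z)\propto(1-z^2)^\beta$ with $|\beta|<1$. Since $1/\rho$ is integrable, Cauchy--Schwarz shows that bounded subsets of $H^1(\rho)$ are uniformly bounded and equicontinuous on $[-1,1]$. So $\rho$ is regular. Put $\delta=a^{-1/2}<1/4$. Testing \eqref{eq:K} with $h=(z-1+\delta)_+$ gives $K_\rho(a)\ge c\delta^{1+\beta}$. For the reverse inequality, take a cutoff $\chi_\delta$ equal to $1$ for $|z|\le1-2\delta$ and to $0$ for $|z|\ge1-\delta$, with $|\chi_\delta'|\le C/\delta$. For mean zero $h\in H^1(\rho)$,
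\[
\theta(h)=-\int z(1-\chi_\delta)h'\,d\rho+\int h\,\frac{(z\chi_\delta\rho)'}{\rho}\,d\rho .
\]
Here $\int z^2(1-\chi_\delta)^2d\rho\le C\delta^{1+\beta}$, while
\[
\int\Big(\frac{(z\chi_\delta\rho)'}{\rho}\Big)^2d\rho\le C\int_\delta^1u^{\beta-2}du\le Ca\,\delta^{1+\beta}.
\]
Cauchy--Schwarz yields $K_\rho(a)\le C\delta^{1+\beta}$. So $K_\rho(a)\asymp a^{-(1+\beta)/2}$ and $F_\rho(a)\asymp a^{-(3+\beta)/4}$.

Finally, replacing $\rho$ by $\rho_\epsilon$ leaves $\theta_j$ unchanged and divides $\alpha_j$ by $\epsilon^2$. By \eqref{eq:Fbounds},
\[
e^{-\epsilon^2a/\alpha_1}\sqrt{K_\rho(\epsilon^2a)/a}\ \le\ \epsilon^{-1}F_{\rho_\epsilon}(a)\ \le\ \eta/\sqrt a .
\]
The left side tends to $\eta/\sqrt a$, and dominated convergence in $j$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
\label{app:noise}
For any $v\in C_b^1(\RR^k)$,
\begin{equation}
\frac d{ds}v(\xi^t)=k^{-1/2}\,\nabla v(\xi^t)\cdot(\tilde\xi-\xi). \label{eq:dds}
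\end{equation}
By Cauchy--Schwarz, the mean $y(s)=\EE v(\xi^t)$ therefore satisfies
\begin{equation}
\int_0^R\Big(ay^2+\frac{(y')^2}{2\eta^2}\Big)ds\le\cE^a_{k,R}(v). \label{eq:mean}
\end{equation}

\subsubsection{Finitely supported noise}
The left side of \eqref{eq:mean} is at least
\[
\frac{\sqrt a}{\sqrt2\,\eta}\int_0^R|(y^2)'|\,ds\ge\frac1{F_\rho(a)}\Big(y(0)^2-\min_{[0,R]}y^2\Big).
\]
Also $\min_{[0,R]}y^2\le\cE^a_{k,R}(v)/(aR)$. This proves statement 1.

For statement 2, let $\Lambda$ be the support of $\rho$. Let $v_k$ be a mollification, at scale $1/k$, of $\exp(-\sqrt a\,\dist(\cdot,\Lambda^k))$. It differs from that function by a factor between $e^{-\sqrt a/k}$ and $e^{\sqrt a/k}$, and it satisfies $|\nabla v_k|\le\sqrt a\,v_k$. In particular $\EE v_k(\xi)\to1$.

Fix two consecutive points of $\Lambda$, at distance $L$ from each other. If $(\xi_i,\tilde\xi_i)$ is this pair and $t\le1/2$, then $\dist(\xi_i^t,\Lambda)=tL$. By Chebyshev's inequality, there are at least $ck$ such indices outside an event of probability $C/k$. Off that event, $\dist(\xi^t,\Lambda^k)\ge cs$. Since $1/k\le C/(1+s^2)$ for $s\le\sqrt k/2$, we obtain \eqref{eq:dom}.

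For fixed $s$ and large $k$, the point of $\Lambda^k$ nearest to $\xi^t$ is $\xi$. So $\dist(\xi^t,\Lambda^k)=t|\tilde\xi-\xi|\to\sqrt2\,\eta s$ in probability. Dominated convergence gives
\[
\limsup_k\cE^a_{k,\sqrt k/2}(v_k)\le2a\int_0^\infty e^{-2\sqrt{2a}\,\eta s}ds=\frac1{F_\rho(a)} .
\]

\subsubsection{Regular noise: statement 2}
For $h\in\cT$, Taylor's theorem gives
\[
|h(\xi_i^t)-h(\xi_i)-th'(\xi_i)(\tilde\xi_i-\xi_i)|\le Ct^2(\tilde\xi_i-\xi_i)^2 .
\]
Taking expectations, and separately applying the law of large numbers, we get
\begin{equation}
\EE h(\xi_1^t)=t\theta(h)+O(t^2),\qquad S_kh(\xi^t)-S_kh(\xi)\to s\theta(h)\ \text{ in $L^1$, for fixed $s$}. \label{eq:taylor}
\end{equation}
We also use the following consequence of Chebyshev's inequality. If $\psi$ is a Schwartz function, and $Z$ is a random vector with $|\EE Z|\ge cs$ and $\EE|Z-\EE Z|^2\le C$, then
\begin{equation}
\EE\big[(\psi^2+|\nabla\psi|^2)(Z)\big]\le C'/(1+s^2), \label{eq:cheb}
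\end{equation}
where $C'$ depends only on $\psi$, $c$ and $C$.

Choose $n$ and $\psi$ whose energy in \eqref{eq:Fregular} is less than $(1+\epsilon)/F_\rho(a)$. For $\hh=(h_1,\dots,h_n)\in\cT^n$ put
\[
\Sigma=\int\hh\hh^T d\rho,\qquad A=\int\hh'(\hh')^Td\rho,\qquad\vartheta=(\theta(h_j))_{j\le n},
\]
and let $N_s$ have law $N(s\vartheta,\Sigma)$. As $h_j\to e_j$ in $H^1(\rho)$, the triple $(\Sigma,A,\vartheta)$ tends to $(\mathrm{Id},\diag(\alpha_j),\theta^{(n)})$. By \eqref{eq:cheb} and dominated convergence, we may fix $\hh$, and multiply $\psi$ by a constant close to $1$, so that $\vartheta\ne0$ and
\begin{equation}
\EE\psi(N_0)=1,\qquad\int_0^\infty\EE\big[(a\psi^2+\nabla\psi\cdot A\nabla\psi)(N_s)\big]ds\le\frac{1+\epsilon}{F_\rho(a)}. \label{eq:recovery}
\end{equation}
Define
\[
v_k=\psi(S_k\hh)\,\chi(k^{-1/4}S_k\omega).
\]
Then $v_k^2+|\nabla v_k|^2\le C(\psi^2+|\nabla\psi|^2)(S_k\hh)$, and the left side vanishes unless $|S_k\omega|\le Ck^{1/4}$. For $s\ge C_1k^{1/4}$, with $C_1$ large enough, \eqref{eq:dom} follows from \eqref{eq:clock}. For $s\le C_1k^{1/4}$ we have $t\le C_1k^{-1/4}$. So \eqref{eq:taylor} gives $|\EE S_k\hh(\xi^t)|\ge|\vartheta|s/2$ for large $k$, and \eqref{eq:dom} follows from \eqref{eq:cheb}.

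Now fix $s$. The variables $S_k\omega(\xi^t)$ are bounded in $L^2$, so with probability tending to one the cutoff equals $1$ near $\xi^t$. By \eqref{eq:taylor} and the central limit theorem, $S_k\hh(\xi^t)$ converges in law to $N_s$. Also $k^{-1}\sum_i\hh'(\xi_i^t)\hh'(\xi_i^t)^T\to A$ in $L^1$. Hence $\EE v_k(\xi)\to1$, and $\EE[av_k(\xi^t)^2+|\nabla v_k(\xi^t)|^2]$ converges to the integrand in \eqref{eq:recovery}. Dominated convergence proves statement 2.

\subsubsection{Regular noise: statement 1}
We may assume that the lower limit is a finite number $E_\infty$, and pass to a subsequence along which it is a limit. We must show that $\ell^2/F_\rho(a)\le E_\infty$.

\medskip\noindent\emph{Step 1: truncation.}
By \eqref{eq:dds},
\[
|v_k(\xi)|\le\int_0^1\Big(|v_k(\xi^t)|+|\nabla v_k(\xi^t)|\,k^{-1/2}|\tilde\xi-\xi|\Big)ds .
\]
So for every event $B$,
\[
\EE\big[|v_k(\xi)|1_B\big]\le C\Big(\EE\big[(1+k^{-1}|\tilde\xi-\xi|^2)1_B\big]\Big)^{1/2}.
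\]
The averages $k^{-1}|\tilde\xi-\xi|^2$ converge in $L^1$, and it follows that the variables $v_k(\xi)$ are uniformly integrable. Compose $v_k$ with a smooth, bounded, $1$-Lipschitz function that is the identity on $[-M,M]$. This does not increase the energy, and it changes $\EE v_k(\xi)$ by an amount that tends to zero as $M\to\infty$, uniformly in $k$. After passing to a subsequence, it therefore suffices to treat uniformly bounded $v_k$ with $\EE v_k(\xi)\to\ell$ and $\limsup\cE^a_{k,R_k}(v_k)\le E_\infty$.

\medskip\noindent\emph{Step 2: weak limits.}
Let $\gamma$ be the law of an i.i.d.\ standard Gaussian sequence $\zeta=(\zeta_j)_{j\ge1}$. Let $\mathcal H=L^2((0,\infty)\times\RR^{\mathbb N},ds\otimes\gamma)$, with inner product $\langle\cdot,\cdot\rangle$. A \emph{test function} is a finite sum of elements of the spaces $C_c^\infty((0,\infty)\times\RR^n)$, $n\ge1$. Test functions are dense in $\mathcal H$. For a test function $\Psi$ and for $b\in L^2(\rho)$, define the random functions of $s$
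\[
\Psi_k=\Psi\big(s,(S_ke_j(\xi))_{j\ge1}\big),\qquad B_k[b]=k^{-1/2}\sum_{i=1}^k\partial_iv_k(\xi^t)\,b(\xi_i).
\]
Note that $\Psi_k$ is a function of $\xi$, not of $\xi^t$. By Cauchy--Schwarz,
\begin{equation}
\EE|B_k[b]|\le\|b\|_{L^2(\rho)}\big(\EE|\nabla v_k(\xi^t)|^2\big)^{1/2}. \label{eq:Bk}
\end{equation}
Similarly, for test functions $\Psi^0,\dots,\Psi^n$ and large $k$,
\begin{multline*}
\Big|\int\EE\Big[\sqrt a\,v_k(\xi^t)\Psi_k^0+\sum_{j=1}^nB_k[b_j]\Psi_k^j\Big]ds\Big|^2\\
\le\cE^a_{k,R_k}(v_k)\int\EE\Big[(\Psi_k^0)^2+\sum_{j,l=1}^n\Psi_k^j\Psi_k^l\,\frac1k\sum_{i=1}^kb_j(\xi_i)b_l(\xi_i)\Big]ds .
\end{multline*}
By the law of large numbers in $L^1$ and the central limit theorem, the upper limit of the right side is at most $E_\infty\sum_{j=0}^n\|\Psi^j\|_{\mathcal H}^2$. A diagonal argument gives a subsequence along which each of the linear functionals on the left converges on a countable dense set of test functions. The bound just proved extends the convergence to all test functions. By the Riesz representation theorem there are $V,B_1,B_2,\ldots\in\mathcal H$ with
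\[
\int\EE[v_k(\xi^t)\Psi_k]\,ds\to\langle V,\Psi\rangle,\qquad\int\EE[B_k[b_j]\Psi_k]\,ds\to\langle B_j,\Psi\rangle
\]
for every test function $\Psi$, and
\begin{equation}
a\|V\|_{\mathcal H}^2+\sum_{j\ge1}\|B_j\|_{\mathcal H}^2\le E_\infty. \label{eq:limitenergy}
\end{equation}
The means $\EE v_k(\xi^t)$ converge in the sense of distributions to $y(s):=\int V(s,\zeta)\,d\gamma$. To see this, approximate a function of $s$ alone by test functions; the bound above also applies to the difference. By \eqref{eq:mean} these means are bounded in $H^1(0,R_k)$. Hence
\begin{equation}
y\in H^1(0,\infty),\qquad y(0)=\ell. \label{eq:y}
\end{equation}

\medskip\noindent\emph{Step 3: the derivatives of $V$.}
We claim that for $\Psi\in C_c^\infty((0,\infty)\times\RR^n)$ and $j\le n$,
\begin{align}
\langle B_j,\Psi\rangle&=\sqrt{\alpha_j}\,\langle V,\zeta_j\Psi-\partial_j\Psi\rangle, \label{eq:id1}\\
-\langle V,\partial_s\Psi\rangle&=\sum_{l\ge1}\frac{\theta_l}{\sqrt{\alpha_l}}\langle B_l,\Psi\rangle. \label{eq:id2}
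\end{align}
With all other variables fixed, $v_k(\xi^t)\Psi_k$ belongs to $H^1(\rho)$ as a function of $\xi_i$. Use it as $h$ in \eqref{eq:noiseeigen}, take expectations, sum over $i$ and divide by $\sqrt k$. The result is
\[
(1-t)\sqrt{\alpha_j}\,\EE\big[B_k[b_j]\Psi_k\big]+\sum_{l\le n}\EE\Big[v_k(\xi^t)(\partial_l\Psi)_k\,\frac1k\sum_ie_l'(\xi_i)e_j'(\xi_i)\Big]=\alpha_j\EE\big[v_k(\xi^t)(\zeta_j\Psi)_k\big].
\]
The average over $i$ converges to $\alpha_j\delta_{jl}$ in $L^1$, and the $v_k$ are uniformly bounded. Integrating in $s$ and letting $k\to\infty$ gives \eqref{eq:id1}.

For \eqref{eq:id2}, integrate by parts in $s$ and use \eqref{eq:dds}:
\begin{equation}
-\int\EE\big[v_k(\xi^t)(\partial_s\Psi)_k\big]ds=\int\EE\big[B_k[-z]\Psi_k\big]ds+\int\EE\big[k^{-1/2}\nabla v_k(\xi^t)\cdot\tilde\xi\ \Psi_k\big]ds. \label{eq:twoterms}
\end{equation}
By \eqref{eq:parseval} and \eqref{eq:Bk}, the first term on the right converges to the right side of \eqref{eq:id2}. It remains to show that the second term tends to zero. Let $\Psi_k^*=\EE[\Psi_k\mid\xi^t]$, and split $\Psi_k=(\Psi_k-\Psi_k^*)+\Psi_k^*$. In the part containing $\Psi_k^*$ we may replace $\tilde\xi_i$ by $\EE[\tilde\xi_i\mid\xi^t]=\EE[\tilde\xi_i\mid\xi_i^t]$. So the integrand of the second term is at most $(\EE|\nabla v_k(\xi^t)|^2)^{1/2}\,\Delta_k(s)$ in absolute value, where
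\[
\Delta_k(s)=\Big(\EE\big[(\Psi_k-\Psi_k^*)^2\,k^{-1}|\tilde\xi|^2\big]\Big)^{1/2}+\|\Psi\|_\infty\big\|\EE[\tilde\xi_1\mid\xi_1^t]\big\|_{L^2}.
\]
The functions $\Delta_k$ are uniformly bounded, and $s$ ranges over a bounded interval. By Cauchy--Schwarz in $s$ and dominated convergence, it suffices to show that $\Delta_k(s)\to0$ for each $s$.

For the first summand, take $h_j\in\cT$ close to $e_j$ in $L^2(\rho)$. We have $\|S_ke_j(\xi)-S_kh_j(\xi)\|_{L^2}=\|e_j-h_j\|_{L^2(\rho)}$, and $\Psi$ is bounded and Lipschitz. So by \eqref{eq:taylor},
\[
\limsup_k\Big\|\Psi_k-\Psi\big(s,(S_kh_j(\xi^t)-s\theta(h_j))_{j\le n}\big)\Big\|_{L^2}\le C\sum_{j\le n}\|e_j-h_j\|_{L^2(\rho)} .
\]
The function subtracted here depends only on $\xi^t$, and the right side is arbitrarily small. Thus $\Psi_k-\Psi_k^*\to0$ in $L^2$. These differences are uniformly bounded and $k^{-1}|\tilde\xi|^2\to\eta^2$ in $L^1$, so the first summand tends to zero.

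For the second summand, the joint density of $(\xi_1^t,\tilde\xi_1)$ is $(1-t)^{-1}\rho\big(\frac{z-t\tilde z}{1-t}\big)\rho(\tilde z)$. As $t\to0$ it converges to $\rho(z)\rho(\tilde z)$ almost everywhere, and hence in $L^1$ by Scheff\'e's lemma. So for bounded $\varphi$ with $\int\varphi\,d\rho=0$, we have $\EE[\varphi(\tilde\xi_1)\mid\xi_1^t]\to0$ in $L^1$, and by boundedness in $L^2$. Such functions $\varphi$ approximate the identity function in $L^2(\rho)$, so $\EE[\tilde\xi_1\mid\xi_1^t]\to0$ in $L^2$. This completes the proof of \eqref{eq:id2}.

\medskip\noindent\emph{Step 4: projection on finitely many variables.}
Fix $n$ with $\theta^{(n)}\ne0$, and set
\[
\epsilon_n^2=\sum_{j>n}\frac{\theta_j^2}{\alpha_j},\qquad\delta_n^2=\sum_{j>n}\|B_j\|_{\mathcal H}^2 .
\]
By \eqref{eq:limitenergy}, $\delta_n\to0$. Choose $N>n$ with $\sum_{n<j\le N}\theta_j^2/\alpha_j\ge\epsilon_n^2/2$. Let $Z_s$ be as in Lemma \ref{lem:admissible}, with
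\[
r_j=\max\{1,\alpha_j/\alpha_n\},\qquad j\le N .
\]
For functions on $(0,\infty)\times\RR^N$ write $\|\Phi\|^2=\int_0^\infty\EE[\Phi(s,Z_s)^2]\,ds$.

Let $\Pi_n$ denote integration over $\zeta_{n+1},\zeta_{n+2},\dots$ with respect to $\gamma$. The identities \eqref{eq:id1} and \eqref{eq:id2} say that $\Pi_nV$ has the weak derivatives
\[
\sqrt{\alpha_j}\,\partial_j\Pi_nV=\Pi_nB_j\quad(j\le n),\qquad\partial_s\Pi_nV=\sum_{l\ge1}\frac{\theta_l}{\sqrt{\alpha_l}}\Pi_nB_l .
\]
Define $W(s,\zeta)=(\Pi_nV)(s,\zeta_1-s\theta_1,\dots,\zeta_n-s\theta_n)$ for $\zeta\in\RR^N$. In $\partial_sW$, the terms with $l\le n$ cancel. Since $r_j=1$ for $j\le n$, we obtain from \eqref{eq:limitenergy} and Cauchy--Schwarz that
\begin{equation}
a\|W\|^2+\sum_{j\le N}\alpha_j\|\partial_jW\|^2\le E_\infty,\qquad\|\partial_sW\|\le\epsilon_n\delta_n,\qquad\EE W(s,Z_s)=y(s)\ \text{ a.e.} \label{eq:W}
\end{equation}

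\medskip\noindent\emph{Step 5: removing the dependence on $s$.}
Put $T(\zeta)=\sum_{j\le N}\theta_j\zeta_j/r_j$ and $\iota=\sum_{j\le N}\theta_j^2/r_j>0$. The choice of $N$ and of the $r_j$ gives
\begin{equation}
\iota\ge\tfrac12\alpha_n\epsilon_n^2,\qquad\sum_{j\le N}\alpha_j(\partial_jT)^2\le\alpha_n\iota. \label{eq:iota}
\end{equation}
Under the measure $ds\,\PP(Z_s\in d\zeta)$, the conditional law of $s$ given $\zeta$ is
\[
\pi_\zeta(ds)\propto e^{sT(\zeta)-\iota s^2/2}\,1_{s>0}\,ds .
\]
We use the Brascamp--Lieb inequality \cite{bl} in the following form. If $\pi\propto e^{-\Phi}ds$ is a probability measure on an interval and $\Phi''\ge\iota>0$, then $\Var_\pi(w)\le\iota^{-1}\int(w')^2d\pi$ for all locally absolutely continuous $w\in L^2(\pi)$. Applying it to $W(\cdot,\zeta)$ and to $s$ gives, for almost every $\zeta$,
\begin{equation}
\Var_{\pi_\zeta}(W)\le\frac1\iota\int(\partial_sW)^2d\pi_\zeta,\qquad\Cov_{\pi_\zeta}(W,s)^2\le\frac1{\iota^2}\int(\partial_sW)^2d\pi_\zeta. \label{eq:BL}
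\end{equation}
Define $\psi_n(\zeta)=\int W(s,\zeta)\,\pi_\zeta(ds)$. Its weak derivatives are
\[
\partial_j\psi_n=\int\partial_jW\,d\pi_\zeta+\partial_jT\,\Cov_{\pi_\zeta}(W,s).
\]
Differentiation under the integral is justified because the marginal density of $\zeta$ is locally bounded below. Indeed, by \eqref{eq:W} and Cauchy--Schwarz, the product of $W$ with the density of $\pi_\zeta$, and its $\zeta$-derivatives, are then integrable over $(0,\infty)\times B$ for every ball $B$.

Jensen's inequality and the triangle inequality, with \eqref{eq:W}, \eqref{eq:iota} and \eqref{eq:BL}, now give
\[
\cG(\psi_n)^{1/2}\le E_\infty^{1/2}+\Big(\frac{\alpha_n\iota}{\iota^2}\Big)^{1/2}\epsilon_n\delta_n\le E_\infty^{1/2}+\sqrt2\,\delta_n
\]
and
\[
\|y_{\psi_n}-y\|_{L^2(0,\infty)}\le\|\psi_n-W\|\le\iota^{-1/2}\epsilon_n\delta_n\le\sqrt{2/\alpha_n}\;\delta_n .
\]
By Lemma \ref{lem:admissible}, the functions $y_{\psi_n}$ are bounded in $H^1(0,\infty)$. They converge to $y$ in $L^2$, so $y_{\psi_n}(0)\to y(0)=\ell$ by \eqref{eq:y}. The same lemma gives $y_{\psi_n}(0)^2/F_\rho(a)\le\cG(\psi_n)$. Letting $n\to\infty$ yields $\ell^2/F_\rho(a)\le E_\infty$. \qed

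\subsection{Proof of statements 1 and 2 of Theorem \ref{thm:B}}
\label{app:B}
Write $F_j=F_\rho(a_j)$ and $\kappa_k=\lambda_k/\sqrt k\to0$. By \eqref{eq:Ffinite} or \eqref{eq:Fbounds}, the $F_j$ are positive and bounded, so $\cL_\rho(\mu,\nu)$ is finite. If $V=\kappa_kU$, then
\begin{equation}
2\kappa_kJ_{k,\lambda_k}(U)=2\int_\Omega\bar V(f-g)\,dx-\kappa_k^2P_k(U). \label{eq:rescaled}
\end{equation}

\medskip\noindent\emph{Lower bound.}
Fix $n$ and $\epsilon>0$. For $1\le j\le n$, let $v_{j,k}$ be given by statement 2 of Proposition \ref{prop:noise} with $a=a_j$, and put
\[
V_k(x,z)=\sum_{j=1}^nF_jc_j\,\phi_j(x)\,v_{j,k}(z).
\]
For fixed $k$ we may use $V_k/\kappa_k$ as a critic. Indeed, $m_t$ is bounded and vanishes outside $\Omega$, and each $\phi_j$ is a limit in $H^1(\Omega)$ of functions in $C_b^1(\RR^d)$. By \eqref{eq:DP} and \eqref{eq:rescaled},
\[
2\kappa_kGP_{\lambda_k}(\mu_k,\nu_k)\ge2\sum_{j=1}^nF_jc_j^2\,\EE v_{j,k}(\xi)-D_{k,\sqrt k/2}(V_k).
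\]
By \eqref{eq:dom}, replacing $m_t$ with $m$ in the last term makes an error of at most
\[
C\int_0^{\sqrt k/2}\frac1{1+s^2}\sum_{j=1}^n\int_\Omega(\phi_j^2+|\nabla\phi_j|^2)\,|m_t-m|\,dx\,ds .
\]
This tends to zero by Lemma \ref{lem:clock} and dominated convergence. After the replacement, \eqref{eq:eigen} turns the term into $\sum_jF_j^2c_j^2\,\cE^{a_j}_{k,\sqrt k/2}(v_{j,k})$, whose upper limit is at most $(1+\epsilon)\sum_{j\le n}F_jc_j^2$. Letting $\epsilon\to0$ and $n\to\infty$, we obtain
\begin{equation}
\liminf_k2\kappa_kGP_{\lambda_k}(\mu_k,\nu_k)\ge\cL_\rho(\mu,\nu). \label{eq:lower}
\end{equation}

\medskip\noindent\emph{Compactness.}
Let $U_k$ be as in statement 2 of the theorem; such sequences exist because the supremum is finite by \eqref{eq:Jupper}. Put $V_k=\kappa_kU_k$. Choose $R_k\to\infty$ with $R_k\kappa_k^2\to0$ and $R_k/\sqrt k\to0$, and let $D_k=D_{k,R_k}(V_k)$. By \eqref{eq:DP},
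\[
D_k^{1/2}\le\kappa_kP_k(U_k)^{1/2}+o(1).
\]
The supremum is nonnegative, so \eqref{eq:rescaled} and Lemma \ref{lem:trace} give $\kappa_k^2P_k(U_k)\le CD_k^{1/2}+o(1)$. Hence $D_k$ and $\kappa_k^2P_k(U_k)$ are bounded, and
\begin{equation}
2\kappa_kGP_{\lambda_k}(\mu_k,\nu_k)\le2\int_\Omega\bar V_k(f-g)\,dx-D_k+o(1). \label{eq:upper}
\end{equation}
By Lemma \ref{lem:trace}, every subsequence has a further subsequence along which $\bar V_k$ converges in $L^2(\Omega)$ to some $u=\sum_{j\ge1}\ell_j\phi_j$. We work along such a subsequence.

\medskip\noindent\emph{Upper bound.}
We claim that
\begin{equation}
\liminf_kD_k\ge\sum_{j\ge1}\ell_j^2/F_j. \label{eq:liminfD}
\end{equation}
Fix $n$ and $\epsilon>0$. By \eqref{eq:eigen}, the vector field $m\nabla\phi_j/a_j$, extended by zero, has divergence $-m\phi_j1_\Omega$ in the sense of distributions on $\RR^d$. Contract it towards a point of the convex set $\Omega$, and then mollify. This produces $\ww_j\in C_c^\infty(\Omega;\RR^d)$ such that $\ww_j$ and $\varphi_j:=-\nabla\cdot\ww_j$ are as close as we wish, in $L^2$, to $m\nabla\phi_j/a_j$ and $m\phi_j$. For sufficiently good approximations, the Gram matrices
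\[
\Big(\sqrt{a_ja_l}\int\frac{\ww_j\cdot\ww_l}{m_t}\,dx\Big)_{1\le j,l\le n},\qquad\Big(\int\frac{\varphi_j\varphi_l}{m_t}\,dx\Big)_{1\le j,l\le n}
\]
are close to the identity at $t=0$, and in particular have operator norm less than $1+\epsilon$. By Lemma \ref{lem:clock}, the same bound holds for all small $t$. Define
\[
v_{j,k}(z)=\int_\Omega V_k(x,z)\varphi_j(x)\,dx=\int_\Omega\nabla_xV_k(x,z)\cdot\ww_j(x)\,dx .
\]
Apply Bessel's inequality in $L^2(m_t)$ to $\nabla_xV_k$ and the system $\sqrt{a_j}\,\ww_j/m_t$, and to each $\partial_{z_i}V_k$ and the system $\varphi_j/m_t$. For small $t$ and all $z$, this gives
\[
\sum_{j=1}^n\big(a_jv_{j,k}(z)^2+|\nabla v_{j,k}(z)|^2\big)\le(1+\epsilon)\int_\Omega|\nabla V_k(x,z)|^2m_t(x)\,dx .
\]
Since $R_k/\sqrt k\to0$, it follows that $\sum_{j\le n}\cE^{a_j}_{k,R_k}(v_{j,k})\le(1+\epsilon)D_k$ for large $k$. Moreover $\EE v_{j,k}(\xi)=\int\bar V_k\varphi_j\,dx\to\int u\varphi_j\,dx$. Statement 1 of Proposition \ref{prop:noise} yields
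\[
(1+\epsilon)\liminf_kD_k\ge\sum_{j=1}^n\frac1{F_j}\Big(\int_\Omega u\varphi_j\,dx\Big)^2 .
\]
Let $\varphi_j\to m\phi_j$, then $\epsilon\to0$, and then $n\to\infty$. This proves \eqref{eq:liminfD}.

Combining \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:liminfD}, we have along the subsequence
\begin{align*}
\cL_\rho(\mu,\nu)&\le\liminf_k2\kappa_kGP_{\lambda_k}(\mu_k,\nu_k)\le\limsup_k2\kappa_kGP_{\lambda_k}(\mu_k,\nu_k)\\
&\le\sum_{j\ge1}\Big(2\ell_jc_j-\frac{\ell_j^2}{F_j}\Big)=\cL_\rho(\mu,\nu)-\sum_{j\ge1}\frac{(\ell_j-F_jc_j)^2}{F_j}.
\end{align*}
So the rescaled values converge to $\cL_\rho(\mu,\nu)$, and $\ell_j=F_jc_j$ for every $j$. Neither limit depends on the subsequence, and statements 1 and 2 follow. \qed

\end{document}
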